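# OPTIMAL NUMBERS OF EQUILIBRIUM STEPS AND FIXED POINT STEPS FOR QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods for finding a common solution of a monotone equilibrium problem and a fixed point problem in an infinite-dimensional Hilbert space. The mapping is defined on the whole space and is quasi-nonexpansive, demiclosed and $L$-Lipschitz, where $1\le L\le\infty$. A solution lies within distance $R$ of the starting point. A method may solve $N$ equilibrium subproblems with parameters at most $r$, where $1\le r\le\infty$, and may evaluate the mapping $M$ times. We prove that the best worst-case residual is, up to absolute constants,

$$R\left(\frac1N+\frac1{\sqrt M}+\frac1{\sqrt{rN}}+\frac{(1-1/L)^{1/4}}{\sqrt N}\right).$$

For each fixed $L>1$, a selected iterate of the algorithm of Li, Sun and Zhou is therefore optimal in order in each count separately. For nonexpansive mappings and unrestricted parameters, the number of subproblems needed for residual $\varepsilon$ falls from order $R^2/\varepsilon^2$ to order $R/\varepsilon$.

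## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A bifunction $\phi:C\times C\to\mathbb R$ has the set of equilibria

$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\ \text{ for all } y\in C\}.$$

Under conditions (A1)–(A4) of Section 2, each $x\in H$ and $s>0$ determine a unique point $u=J_sx\in C$ with

$$\phi(u,y)+\frac1s\langle y-u,u-x\rangle\ge0\qquad(y\in C).\tag{1.1}$$

We call the computation of $J_sx$ an *equilibrium step*.

Write $F(T)$ for the fixed point set of a mapping $T$. We say that $T$ is *quasi-nonexpansive* when $\|Tx-p\|\le\|x-p\|$ for all $x$ and all $p\in F(T)$. It is *demiclosed* when $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ force $x\in F(T)$.

In 2007, Takahashi and Takahashi [17] combined (1.1) with Moudafi's viscosity method [13] to find a point of $\Omega=F(T)\cap EP(\phi)$ for nonexpansive $T$. In 2010, Maingé [11] extended the viscosity method to quasi-nonexpansive mappings. In 2013, Li, Sun and Zhou joined the two results.

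**Theorem 1.1** ([9]). *Assume (A1)–(A4). Let $T:C\to H$ be quasi-nonexpansive and demiclosed with $\Omega\neq\emptyset$, let $f:H\to H$ be a contraction, and let $0<\omega<1$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n>0$, $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. For any $x_1\in H$, the sequences*

$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\omega)u_n+\omega Tu_n\big)\tag{1.2}$$

*converge in norm to the point $z=P_\Omega f(z)$, where $P_\Omega$ is the metric projection.*

Scheme (1.2) solves a whole equilibrium subproblem for each evaluation of $T$. We ask how many of these subproblems can be saved, and whether the answer changes when nonexpansive mappings are replaced by quasi-nonexpansive ones.

For a single nonexpansive mapping, the optimal rate is known. Lieder proved the following bound, and Park and Ryu [15] proved a matching lower bound.

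**Theorem 1.2** ([10]). *Let $G:H\to H$ be nonexpansive, let $w^*\in F(G)$, and let $w^{i+1}=\frac1{i+2}w^0+\frac{i+1}{i+2}Gw^i$. Then*

$$\|w^i-Gw^i\|\le\frac{2\|w^0-w^*\|}{i+1}.$$

More recently, Bravo, Cominetti and Lee [3] optimized Halpern's iteration for one Lipschitz mapping. Sulaver [16] determined how fast $r_n$ may vanish in schemes of the type (1.2).

The work closest to our question counts two operations separately. It includes the sliding methods of Lan [7] and of Lan and Ouyang [8]. It also includes the method of Thekumparampil, Jain, Netrapalli and Oh [18], which minimizes a Lipschitz convex function with $O(1/\varepsilon)$ projections and $O(1/\varepsilon^2)$ subgradients. In these works the operation that is saved is a gradient mapping or a projection, and the other operation is monotone. Here $J_s$ need not be a gradient mapping and $I-T$ need not be monotone.

To state our result, let $H$ be infinite-dimensional, let $R>0$ and $L,r\in[1,\infty]$, and let $N,M\ge1$ be integers. We read $1/\infty$ as $0$. Denote by $\mathcal P(L,R)$ the class of problems $(C,\phi,T)$ such that:

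- $\phi$ satisfies (A1)–(A4);
- $T:H\to H$ is quasi-nonexpansive, demiclosed and $L$-Lipschitz, the last condition being void when $L=\infty$;
- $\Omega$ contains a point of norm at most $R$.

A *method* makes at most $N$ equilibrium steps $J_sx$ with $s\le r$ and at most $M$ evaluations $Tx$, and then returns a point $\hat x$. It has no other access to the problem. The order of the operations, the points, the parameters and $\hat x$ may be arbitrary deterministic functions of the previous answers. Put

$$\operatorname{res}(x)=\max\{\|x-Tx\|,\ \|x-J_1x\|\},\qquad \mathcal E=\inf_{\text{methods}}\ \sup_{\mathcal P(L,R)}\operatorname{res}(\hat x).$$

In this paper we prove that

$$\frac{R\Psi}{84}\le\mathcal E\le800R\Psi,\qquad \Psi=\frac1N+\frac1{\sqrt M}+\frac1{\sqrt{rN}}+\frac{(1-1/L)^{1/4}}{\sqrt N}.\tag{1.3}$$

The last term is the price of passing from [17] to [9], and it involves neither $M$ nor $r$. Thus, when $r=\infty$, weakening the hypothesis on $T$ does not change the order of the number of evaluations of $T$, but it squares the number of *equilibrium* steps. No finite number of extra evaluations of $T$ compensates for this.

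The upper bound is attained by a selected iterate of a strongly convergent viscosity scheme. As usual for worst-case bounds, the hard problems depend on the budgets $N$ and $M$.

Several ideas in the proofs are borrowed. Lemma 2.4 is the resisting oracle argument of Nemirovsky and Yudin [14]. Our first example divides a chain into odd and even links, as in [1], and forces a transition layer by a coordinatewise nonlinearity, as in [4]. Our algorithm uses the affine separators and relative errors of Eckstein and Svaiter [6], with averaging in the manner of Monteiro and Svaiter [12].

## 2. Preliminaries

We often use the identity

$$\|(1-\beta)x+\beta y\|^2+\beta(1-\beta)\|x-y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2.\tag{2.1}$$

The conditions on the bifunction are that, for all $x,y,z\in C$:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

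(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([5]). *Under (A1)–(A4), $J_s$ is defined and single-valued on $H$, $F(J_s)=EP(\phi)$, and*

$$\langle(x-J_sx)-(y-J_sy),\,J_sx-J_sy\rangle\ge0\qquad(x,y\in H).$$

In particular, $J_s$ and $I-J_s$ are nonexpansive. Nonexpansive mappings are demiclosed by Browder's principle; see [2].

For a closed subspace $E$, put $\phi_E(x,y)=\frac12d(y,E)^2-\frac12d(x,E)^2$ on the whole space. This bifunction satisfies (A1)–(A4), and

$$EP(\phi_E)=E,\qquad J_s=\frac{I+sP_E}{1+s},\qquad \|x-J_1x\|=\tfrac12d(x,E).\tag{2.2}$$

**Lemma 2.2.** *Let $x_1=0$ and $x_{n+1}=\frac n{n+1}y_n$, where $\|y_n-p\|^2\le\|x_n-p\|^2-\delta_n$. Then $\min_{n\le K}\delta_n\le2\|p\|^2/K$.*

*Proof.* By (2.1), $(n+1)\|x_{n+1}-p\|^2\le\|p\|^2+n\|x_n-p\|^2-n\delta_n$. Summation gives $\sum_{n\le K}n\delta_n\le(K+1)\|p\|^2$. ∎

**Lemma 2.3.** *Let $T:H\to H$ be $L$-Lipschitz, and let $m\ge1$ be an integer with $m(L-1)\le\frac12$. Given $y,\lambda\in H$, one can compute, with $16m$ evaluations of $T$, a point $w$ and the vector $a=m(w-Tw)$ such that*

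$$\|w+a-y-\lambda\|\le\tfrac12\|w-y\|.$$

*Proof.* The mapping $Gw=(y+\lambda+mTw)/(m+1)$ is a contraction with constant $1-\frac1{2(m+1)}$. Let $w^*$ be its fixed point. Apply Theorem 1.2 with $w^0=y$ and take $w=w^{16m-1}$. The error $e=w+a-y-\lambda$ equals $(m+1)(w-Gw)$, so $\|e\|\le\frac14\|y-w^*\|$. The contraction property gives $\|w-w^*\|\le2\|e\|\le\frac12\|y-w^*\|$. Hence $\|w-y\|\ge\frac12\|y-w^*\|\ge2\|e\|$. ∎

Now consider a problem on a separable Hilbert space $X$ with $C=X$. Call a point *reachable* if it belongs to the last member of a chain

$$\{0\}=V_0\subset V_1\subset\dots\subset V_l,\qquad V_i=V_{i-1}+\mathbb R\,O_iq_i,\quad q_i\in V_{i-1}.$$

Here at most $M$ of the operators $O_i$ equal $T$. The others, at most $N$ in number, have the form $J_s$ with $s\le r$.

**Lemma 2.4.** *Suppose that $\phi$ satisfies (A1)–(A4) on $X$, that $T:X\to X$ is quasi-nonexpansive, demiclosed and $L$-Lipschitz, and that $0\ne p\in\Omega$. If every reachable point has residual at least $\kappa\|p\|$, then $\mathcal E\ge\kappa R$.*

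*Proof.* Replacing $T$ by $\rho T(\cdot/\rho)$ and $\phi$ by $\rho^2\phi(\cdot/\rho,\cdot/\rho)$, we may assume that $\|p\|=R$. For a linear isometry $U:X\to H$, put

$$T^Ux=x-U(U^*x-TU^*x),\qquad \phi^U(x,y)=\phi(U^*x,U^*y).$$

Then $T^U$ is the direct sum of a copy of $T$ and an identity, so $(H,\phi^U,T^U)\in\mathcal P(L,R)$. By (1.1), the resolvents of $\phi^U$ are $x\mapsto x-U(U^*x-J_sU^*x)$. The residual of $x$ therefore equals that of $U^*x$.

Given a method, we build $U$ while it runs. Suppose that $U$ is defined on $V_{i-1}$ and that the method requests operation $O_i$ at $x_i$. Let $q_i\in V_{i-1}$ be such that $Uq_i$ is the projection of $x_i$ onto $UV_{i-1}$, and form $V_i$. If $V_i\neq V_{i-1}$, send a unit vector of $V_i\cap V_{i-1}^\perp$ to a unit vector orthogonal to $UV_{i-1}$ and to $x_1,\dots,x_i$. Give the answer $x_i-U(q_i-O_iq_i)$.

When the method returns $\hat x$, map $V_l^\perp$ isometrically into the orthogonal complement of $UV_l$, the $x_i$ and $\hat x$. Then $U^*x_i=q_i$ for all $i$, so every answer was correct. Moreover $U^*\hat x\in V_l$, so $U^*\hat x$ is reachable. ∎

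## 3. Main results

**Theorem 3.1.** *Let $H$ be infinite-dimensional. For all $R>0$, $L,r\in[1,\infty]$ and integers $N,M\ge1$,*

$$\mathcal E\ge R\max\left\{\frac1{17N},\ \frac{(1-1/L)^{1/4}}{35\sqrt N},\ \frac1{7\sqrt M},\ \frac1{25\sqrt{rN}}\right\}.$$

*Proof.* We apply Lemma 2.4 to three problems. In each case $\varepsilon$ denotes the residual of a reachable point.

**Case 1: the first two terms.** Put

$$d=2N+2,\qquad\beta=\tfrac15(1-1/L),\qquad\delta=(M+1)^{-1/2}.$$

Write the points of $X=\mathbb R^d\times\mathbb R\times\mathbb R^{M+1}$ as $\xi=(x,b,z)$. Let $\phi=\phi_E$, where

$$E=\{(x,b,z):\ b=0,\ \ x_{2j-1}=x_{2j}\ \ (1\le j\le N+1)\}.$$

The remaining links of the chain define the convex set

$$Q=\{x\in[0,1]^d:\ x_1=1,\ \ x_{2j}=x_{2j+1}\ \ (1\le j\le N)\}.$$

The projection $P_Q$ sets the first coordinate to $1$, averages the indicated pairs, and truncates every coordinate to $[0,1]$. Given $\xi$, define $y,g\in Q$ by

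$$y=P_Qx,\qquad g_k=\min\{2y_k+|z_{M+1}|/\sqrt d,\ 1\},$$

and set

$$T\xi=\Big((1-\beta)y+\beta g,\ \ \sqrt{\beta(1-\beta)}\,\|g-y\|,\ \ (\delta,z_1,\dots,z_M)\Big).$$

The point $p=(\mathbf 1,0,\delta\mathbf 1)$ belongs to $F(T)\cap E$, and $\|p\|^2=2N+3\le5N$.

We first check the hypotheses on $T$. For two points $\xi,\xi'$, the reverse triangle inequality and (2.1) give

$$\|T\xi-T\xi'\|^2\le(1-\beta)\|y-y'\|^2+\beta\|g-g'\|^2+\|z-z'\|^2.\tag{3.1}$$

Also $\|g-g'\|\le2\|x-x'\|+\|z-z'\|\le\sqrt5\,\|\xi-\xi'\|$. Hence $T$ is Lipschitz with constant $\sqrt{1+5\beta}=\sqrt{2-1/L}\le L$. Since $X$ is finite-dimensional, $T$ is demiclosed.

If $\beta=0$, then $T$ is nonexpansive. Suppose that $\beta>0$. A fixed point has $z=\delta\mathbf 1$ and $x\in Q$, and therefore $x=y=g$. Since $2y_k+\delta/\sqrt d>y_k$, this forces $x=\mathbf 1$ and $b=0$. Thus $F(T)=\{p\}$. For every $\xi$ we have $y_k\le g_k\le1$, so $\|g-\mathbf 1\|\le\|y-\mathbf 1\|$. Now (3.1) with $\xi'=p$ shows that $T$ is quasi-nonexpansive.

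Next we locate the reachable points. Put

$$X_{j,l}=\{\xi:\ x_k=0\text{ for }k>2j+1,\quad z_k=0\text{ for }k>l\}.$$

By (2.2), $J_sX_{j,l}\subset X_{j+1,l}$. If $l\le M$, then $z_{M+1}=0$ on $X_{j,l}$, and so $TX_{j,l}\subset X_{j,l+1}$. Every reachable point therefore lies in $X_{N,M}$. At such a point,

$$y_1=1,\qquad y_d=0,\qquad g_k-y_k=\psi(y_k),\quad\text{where }\psi(t)=\min\{t,1-t\}.$$

The first component of $T\xi$ lies in $Q$, so $\|x-y\|\le\varepsilon$. By (2.2), $\xi$ is within $2\varepsilon$ of $E$. Hence $|b|\le2\varepsilon$, and $(y,b,z)$ is within $3\varepsilon$ of $E$. The differences $\Delta_k=y_{k+1}-y_k$ vanish for even $k$, so

$$\sum_{k<d}\Delta_k^2\le18\varepsilon^2.\tag{3.2}$$

These differences sum to $-1$. Thus $18\varepsilon^2\ge1/(2N+1)\ge1/(3N)$, which gives $\varepsilon\ge\|p\|/(17N)$.

The second component of $T\xi$ is at most $|b|+\varepsilon\le3\varepsilon$. As $1-\beta\ge\frac12$, we get

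$$\beta\sum_k\psi(y_k)^2\le18\varepsilon^2.\tag{3.3}$$

Since $\psi$ is $1$-Lipschitz,

$$\frac14=\int_0^1\psi=\sum_{k<d}\int_{y_{k+1}}^{y_k}\psi\le\sum_{k<d}\Big(\psi(y_k)|\Delta_k|+\tfrac12\Delta_k^2\Big).$$

Multiply by $\sqrt\beta$ and use (3.2), (3.3) and the Cauchy–Schwarz inequality. This gives $\sqrt\beta/4\le27\varepsilon^2$, and therefore

$$\frac{\varepsilon^2}{\|p\|^2}\ge\frac{\sqrt{1-1/L}}{540\sqrt5\,N}\ge\frac{\sqrt{1-1/L}}{35^2N}.$$

**Case 2: the third term.** Identify $\ell^2$ with the space of real power series $a(t)$ having square-summable coefficients, and let $X=\ell^2\times\mathbb R$. For $0<\gamma<1$ put

$$q(t)=\frac{\sqrt{1-\gamma^2}}{1-\gamma t},\qquad (Ga)(t)=\sqrt{1-\gamma^2}+\gamma t\,a(t).$$

Then $\|q\|=1$, $Gq=q$ and $\|Ga-Ga'\|=\gamma\|a-a'\|$. Let $\phi=\phi_E$ with $E=\ell^2\times\{0\}$, and let

$$T(a,b)=\big(Ga,\ \sqrt{1-\gamma^2}\,\|a-q\|\big).$$

This mapping is nonexpansive, and $p=(q,0)\in\Omega$.

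Equilibrium steps leave $a$ unchanged. At a reachable point, $a$ is therefore a polynomial of degree less than $M$, so $\|a-q\|\ge\gamma^M$. Since $|b|\le2\varepsilon$, we obtain $\sqrt{1-\gamma^2}\,\gamma^M\le3\varepsilon$. The choice $\gamma^2=M/(M+1)$ yields

$$\varepsilon\ge\frac1{3\sqrt{e(M+1)}}\ge\frac1{7\sqrt M}.$$

**Case 3: the fourth term.** We may assume that $r<\infty$. Keep $X$, $q$, $G$ and $p$, now with $\gamma=1-1/(6N)$, and put $\sigma=(1-\gamma)/r$. Define

$$T(a,b)=(a,0),\qquad B(a,b)=\Big(\frac{a-Ga}r,\ \ b-\sqrt\sigma\,\|a-q\|\Big).$$

The mapping $B$ is $3$-Lipschitz. It is monotone because, for $\xi=(a,b)$ and $\xi'=(a',b')$,

$$\langle B\xi-B\xi',\xi-\xi'\rangle\ge\sigma\|a-a'\|^2+|b-b'|^2-\sqrt\sigma\,\|a-a'\|\,|b-b'|\ge0.$$

Thus $\phi(\xi,\eta)=\langle B\xi,\eta-\xi\rangle$ satisfies (A1)–(A4), $J_s=(I+sB)^{-1}$, and $p\in\Omega$.

With $\rho=s/r\le1$, the first component of $J_s(a,b)$ is

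$$\frac{a(t)+\rho\sqrt{1-\gamma^2}}{(1+\rho)(1-\tau t)},\qquad \tau=\frac{\rho\gamma}{1+\rho}\in\big[0,\tfrac12\big].$$

The mapping $T$ leaves $a$ unchanged. By induction, a reachable point has

$$a(t)=\frac{P(t)}{\prod_{i=1}^j(1-\tau_it)},\qquad \deg P<j\le N,\quad \tau_i\in\big[0,\tfrac12\big],$$

where $P$ is a polynomial, equal to $0$ if $j=0$.

Let $\Theta(t)=\prod_{i\le j}(t-\tau_i)/(1-\tau_it)$. On the unit circle $|\Theta|=1$, so $\|\Theta q\|=1$. On that circle we also have

$$\Theta q\,\overline a=\frac{q(t)\,t^jP(1/t)}{\prod_{i\le j}(1-\tau_it)}.$$

The right side is analytic on the closed disc and vanishes at $0$. Hence $\langle\Theta q,a\rangle=0$. Since $\langle h,q\rangle=\sqrt{1-\gamma^2}\,h(\gamma)$ for every $h\in\ell^2$, it follows that

$$\|q-a\|\ge\langle\Theta q,q-a\rangle=\Theta(\gamma).$$

Each factor of $\Theta(\gamma)$ equals

$$1-\frac{(1-\gamma)(1+\tau_i)}{1-\gamma\tau_i}\ge1-\frac1{2N}.$$

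Therefore $\|q-a\|\ge\frac12$.

Finally, $|b|\le\varepsilon$. Also $BJ_1\xi=\xi-J_1\xi$, so $\|B\xi\|\le4\|\xi-J_1\xi\|\le4\varepsilon$. The second component of $B\xi$ now gives $\sqrt\sigma/2\le5\varepsilon$. Hence $\varepsilon\ge1/(10\sqrt{6rN})\ge1/(25\sqrt{rN})$. ∎

We next construct a scheme that meets these bounds. Fix an integer $m\ge1$ with

$$m^2(L^2-1)\le1.\tag{3.4}$$

This implies $m(L-1)\le\frac12$. A *cycle from* $c\in H$ starts with $y_1=c$ and $\lambda_1=0$. For $k=1,\dots,m$, obtain $w_k$ and $a_k=m(w_k-Tw_k)$ by applying Lemma 2.3 to $y_k,\lambda_k$, and put

$$\begin{cases}
u_k=J_m(y_k-\lambda_k),\qquad v_k=y_k-\lambda_k-u_k,\\[2pt]
y_{k+1}=\frac1{k+1}c+\frac k{k+1}\big(y_k-\frac18(a_k+v_k)\big),\\[2pt]
\lambda_{k+1}=\frac k{k+1}\big(\lambda_k+\frac18(u_k-w_k)\big).
\end{cases}\tag{3.5}$$

A cycle uses $m$ equilibrium steps and $16m^2$ evaluations of $T$.

From now on, a bar denotes the mean over $1\le k\le m$ with weights $\theta_k=2k/(m(m+1))$. Write $\xi_k=(y_k,\lambda_k)\in H\times H$ and $\sigma_k=\|w_k-y_k\|^2+\|u_k-y_k\|^2$. The cycle returns $Sc=y_{m+1}$, $Wc=\bar w$, and the number $D=D(c)\ge0$ given by

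$$D^2=\|\xi_{m+1}-\xi_1\|^2+\sum_{k=1}^m\theta_k\Big(\|\xi_k-\xi_1\|^2+\frac{\sigma_k}{16}\Big).$$

**Theorem 3.2.** *Let $(C,\phi,T)\in\mathcal P(L,R)$ and assume (3.4). Let $f:H\to H$ be a contraction, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $x_1\in H$ put*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\frac{x_n+Sx_n}2.$$

*Then $x_n$ and $Wx_n$ converge strongly to $z=P_\Omega f(z)$.*

*If $x_1=0$, $f=0$ and $\alpha_n=1/(n+1)$, then an index $n\le K$ that minimizes $D(x_n)$ satisfies*

$$\operatorname{res}(Wx_n)\le\frac{100R}{m\sqrt K}.\tag{3.6}$$

*Proof.* We study one cycle in Steps 1 and 2, and then pass to the sequence.

**Step 1: descent.** The function

$$\ell_k(y,\lambda)=\langle a_k-\lambda,w_k-y\rangle+\langle v_k+\lambda,u_k-y\rangle$$

is affine on $H\times H$, with gradient $g_k=(-a_k-v_k,\ u_k-w_k)$. By construction,

$$a_k-\lambda_k=y_k-w_k+e_k,\qquad v_k+\lambda_k=y_k-u_k,\qquad \|e_k\|\le\tfrac12\|w_k-y_k\|.\tag{3.7}$$

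Hence $\ell_k(\xi_k)\le-\sigma_k/2$. The parallelogram law gives $\|g_k\|\le\sqrt{2\sigma_k}+\|e_k\|\le2\sqrt{\sigma_k}$. For every $\zeta\in H\times H$ it follows that

$$\|\xi_k+\tfrac18g_k-\zeta\|^2\le\|\xi_k-\zeta\|^2-\tfrac14\ell_k(\zeta)-\tfrac1{16}\sigma_k.$$

Formula (3.5) says that

$$(k+1)\xi_{k+1}=\xi_1+k\big(\xi_k+\tfrac18g_k\big).\tag{3.8}$$

Put $d_k(\zeta)=\|\xi_k-\zeta\|^2-\|\xi_1-\zeta\|^2$. By (2.1),

$$(k+1)d_{k+1}(\zeta)\le kd_k(\zeta)-\frac k4\ell_k(\zeta)-\frac k{16}\sigma_k-\|\xi_{k+1}-\xi_1\|^2.$$

Sum over $k$, divide by $m+1$, and use $m\ge1$ and $\theta_k\le2/(m+1)$. With $h=\xi_{m+1}-\xi_1$, the result is

$$d_{m+1}(\zeta)+\frac m8\bar\ell(\zeta)+\frac12\big(D^2-\|h\|^2\big)\le0.\tag{3.9}$$

Let $p\in\Omega$ and $\zeta=(p,0)$. Quasi-nonexpansiveness gives $\langle a_k,w_k-p\rangle\ge0$, and Lemma 2.1 gives $\langle v_k,u_k-p\rangle\ge0$. So $\bar\ell(\zeta)\ge0$. Apply (3.9), apply (2.1) to the midpoint of $\xi_1$ and $\xi_{m+1}$, and discard second components. We obtain

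$$\|Sc-p\|\le\|c-p\|,\qquad\Big\|\frac{c+Sc}2-p\Big\|^2\le\|c-p\|^2-\frac{D^2}4.\tag{3.10}$$

**Step 2: the residual of the mean.** Summing (3.8) gives $h=m\bar g/16$. Therefore

$$\|\bar a+\bar v\|^2+\|\bar u-\bar w\|^2\le256D^2/m^2.\tag{3.11}$$

By (3.7), both $\|w_k-c\|$ and $\|v_k\|$ are at most $\|\xi_k-\xi_1\|+\sqrt{\sigma_k}$. Likewise $\|(w_k,a_k)-\xi_1\|\le\|\xi_k-\xi_1\|+\sqrt{13\sigma_k/4}$. The definition of $D$ and the Cauchy–Schwarz inequality give

$$V:=\sum\theta_k\|w_k-\bar w\|^2\le17D^2,\qquad\|\bar v\|\le5D,\qquad\|(\bar w,\bar a)-\xi_1\|\le8D.\tag{3.12}$$

Introduce

$$A=\sum\theta_k\langle a_k-\bar a,w_k-\bar w\rangle,\qquad B=\sum\theta_k\langle v_k-\bar v,u_k-\bar u\rangle.$$

Since $2B=\sum_{j,k}\theta_j\theta_k\langle v_j-v_k,u_j-u_k\rangle$, Lemma 2.1 shows that $B\ge0$. At $\zeta=(\bar w,\bar a)$ we have

$$\bar\ell(\zeta)=A+B+\langle\bar a+\bar v,\bar u-\bar w\rangle,\qquad -d_{m+1}(\zeta)\le2\|h\|\,\|\xi_1-\zeta\|\le16D^2.$$

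So (3.9) and (3.11) imply

$$A+B\le\frac{128D^2}m+\frac{128D^2}{m^2}\le\frac{256D^2}m.\tag{3.13}$$

Put $t_k=Tw_k=w_k-a_k/m$. Then $\sum\theta_k\|t_k-\bar t\|^2\ge V-2A/m$. By (3.4) and (3.12),

$$\begin{aligned}
\|T\bar w-\bar t\|^2&=\sum\theta_k\|T\bar w-t_k\|^2-\sum\theta_k\|t_k-\bar t\|^2\\
&\le(L^2-1)V+\frac{2A}m\le\frac{17D^2}{m^2}+\frac{2A}m.
\end{aligned}\tag{3.14}$$

As $B\ge0$, (3.13) bounds the right side by $(23D/m)^2$. Also $\|\bar w-\bar t\|=\|\bar a\|/m\le8D/m$. Thus $\|\bar w-T\bar w\|\le31D/m$.

The left side of (3.14) is nonnegative, so $A\ge-9D^2/m$. Hence $B\le265D^2/m$ by (3.13).

Let $y=J_1\bar u$. By (1.1) and (A2), $\phi(y,u_k)\le\langle v_k,u_k-y\rangle/m$. Since $\bar u\in C$, (1.1) and (A4) give

$$\|\bar u-y\|^2\le\phi(y,\bar u)\le\frac{B+\langle\bar v,\bar u-y\rangle}m\le\frac{265D^2}{m^2}+\frac{5D}m\|\bar u-y\|.$$

It follows that $\|\bar u-J_1\bar u\|\le19D/m$. The mapping $I-J_1$ is nonexpansive, and $\|\bar u-\bar w\|\le16D/m$ by (3.11). Altogether,

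$$\operatorname{res}(Wc)\le35D(c)/m,\qquad\|Wc-c\|\le8D(c).\tag{3.15}$$

**Step 3: convergence and rate.** By (3.10), $\Omega\subset F(S)$. Suppose that $c_n\rightharpoonup c$ and $c_n-Sc_n\to0$. Then (3.10) gives $D(c_n)\to0$. By (3.15), $Wc_n\rightharpoonup c$ and $\operatorname{res}(Wc_n)\to0$. Since $T$ and $J_1$ are demiclosed, $c\in\Omega$.

Consequently $F(S)=\Omega$, and $S$ is quasi-nonexpansive and demiclosed. Apply Theorem 1.1 to $S$, with the zero bifunction on $H$, $r_n=1$ and $\omega=\frac12$. This gives $x_n\to z$. By (3.10), $D(x_n)\le2\|x_n-z\|$, so (3.15) gives $Wx_n\to z$.

For the special parameters, Lemma 2.2 and (3.10) give $\min_{n\le K}D(x_n)^2\le8R^2/K$. Now (3.6) follows from (3.15), because $35\sqrt8<100$. ∎

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, both inequalities in (1.3) hold.*

*Proof.* The lower bound follows from Theorem 3.1, since $17+35+7+25=84$. For the upper bound, put

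$$\mu=\min\{N,\ M/N,\ r,\ (1-1/L)^{-1/2}\},$$

where the last entry is $\infty$ when $L=1$. Then $(\mu N)^{-1/2}\le\Psi$.

**Case 1: $\mu<16$.** Run $K=\min\{N,M\}$ steps of (1.2) with

$$x_1=0,\qquad f=0,\qquad\alpha_n=\frac1{n+1},\qquad r_n=1,\qquad\omega=\frac12.\tag{3.16}$$

Put $\delta_n=\|x_n-u_n\|^2+\frac14\|u_n-Tu_n\|^2$. For $p\in\Omega$, Lemma 2.1 and (2.1) give

$$\big\|\tfrac12(u_n+Tu_n)-p\big\|^2\le\|x_n-p\|^2-\delta_n.$$

Also $\|u_n-J_1u_n\|\le\|x_n-u_n\|$, so $\operatorname{res}(u_n)^2\le4\delta_n$. Return the $u_n$ with the smallest $\delta_n$. By Lemma 2.2,

$$\operatorname{res}(u_n)\le\frac{\sqrt8\,R}{\sqrt{\min\{N,M\}}}.\tag{3.17}$$

Since $\min\{N,M\}\ge\mu N/16$, this is at most $12R\Psi$.

**Case 2: $\mu\ge16$.** Take $m=\lfloor\mu/16\rfloor\ge\mu/32$ and $K=\lfloor N/m\rfloor\ge N/(2m)$. We have $1-1/L\le\mu^{-2}\le1/256$. Therefore $L^2-1=L(L+1)(1-1/L)\le3\mu^{-2}$, and (3.4) holds.

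The first $K$ cycles of Theorem 3.2 use $mK\le N$ equilibrium steps with parameter $m\le r$. They use $16m^2K\le\mu N\le M$ evaluations of $T$. Since $m^2K\ge\mu N/64$, (3.6) bounds the residual by $800R(\mu N)^{-1/2}\le800R\Psi$. ∎

Two corollaries describe how far (1.2) can be improved.

**Corollary 3.4.** *Fix $L,r\in[1,\infty]$ with $L>1$ or $r<\infty$. Scheme (1.2), with the parameters (3.16) and the selection rule above, is optimal on $\mathcal P(L,R)$ among deterministic methods, up to a factor depending only on $L$ and $r$. This holds for all budgets $N$ and $M$.*

*Proof.* Estimate (3.17) did not use $\mu<16$, so it holds for all budgets. Theorem 3.1 gives

$$\mathcal E\ge\frac{\max\{(1-1/L)^{1/4},\ r^{-1/2}\}}{35}\cdot\frac R{\sqrt{\min\{N,M\}}}.\qquad∎$$

**Corollary 3.5.** *Let $0<\varepsilon\le R$. Up to absolute constants, a deterministic method that guarantees residual at most $\varepsilon$ on $\mathcal P(L,R)$ needs*

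$$\frac{R^2}{\varepsilon^2}\ \text{ evaluations of }T\qquad\text{and}\qquad\frac R\varepsilon+\Big(\frac1r+\sqrt{1-\frac1L}\Big)\frac{R^2}{\varepsilon^2}\ \text{ equilibrium steps}.$$

*Each bound holds whatever the finite budget for the other operation, and one method attains both. In particular, when $r=\infty$, the optimal number of equilibrium steps has order $R/\varepsilon$ for nonexpansive mappings and order $R^2/\varepsilon^2$ for every fixed $L>1$.*

*Proof.* By (1.3), it is necessary that each of the four terms of $\Psi$ be at most $84\varepsilon/R$. By the proof of Theorem 3.3, it is sufficient that each be at most $\varepsilon/(3200R)$. Solve these inequalities for $N$ and $M$. ∎
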